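\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand\bbr{\mathbb{R}}
\newcommand\bbz{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\rme{\mathrm{e}}
\newcommand\calA{\mathcal{A}}
\newcommand\calB{\mathcal{B}}

\title{\LARGE\bf A quantitative and efficiently checkable Fundamental Lemma for fixed-degree polynomial lifts of linear systems and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willems' Fundamental Lemma turns a simple test on the input into a guarantee on the data of every controllable linear system. Its nonlinear extensions usually assume that the measured data are rich instead. In this paper, we give a deterministic test on the input alone, based on its higher-order correlations. For every fixed degree $d$, the test runs in polynomial time and is passed with high probability by Gaussian white noise of polynomial length. It guarantees that the monomials of degree at most $d$ in state and input are persistently exciting (PE) for every controllable linear system of a given order, stable or not, and for every initial state. This yields a Fundamental Lemma for polynomial Wiener systems. The resulting lower bound on the leading terms is, up to an explicit factor, the $d$-th tensor power of the known linear bound. We also obtain a Fundamental Lemma for systems with a finite Volterra series of fixed order which start at rest and have no poles outside the unit disc. Finally, if learning with errors is hard, the order cannot be left unbounded: for a class of stable bilinear systems, most binary inputs of polynomial length are informative, but no polynomial-time test certifies an inverse-polynomial fraction of them.
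\end{abstract}

\section{Introduction}
The Fundamental Lemma~\cite{willems} states that one trajectory of a controllable linear time-invariant (LTI) system spans all trajectories of a given length, provided that its input is persistently exciting (PE). Much of its value for data-driven control~\cite{survey} comes from the form of this hypothesis. It involves only the input, it can be checked efficiently before the experiment, and typical signals satisfy it. Once checked, it covers all controllable systems of a given order and all initial states, and it is also necessary for this purpose~\cite{shakouri}. Quantitative versions were given in~\cite{coulson} and in~\cite{source}. The latter builds on~\cite{green}, eliminates the state by a Cayley--Hamilton filter, and suggests this technique as a route to nonlinear systems.

Extensions of the lemma exist for Hammerstein and Wiener~\cite{hw}, Volterra~\cite{rueda}, parameter-varying~\cite{verhoek}, and polynomial systems~\cite{sasfi}. However, once a nonlinearity acts on the state or the output, richness is typically imposed on the lifted \emph{measured} data, as in~\cite[Assumption 3]{sasfi}. The same assumption appears for linear systems whenever the regressors are quadratic, as in policy iteration~\cite{bradtke}. Input conditions are known for Volterra filters with finite memory~\cite{nowak}, and special inputs have been designed for Hammerstein and flat systems~\cite{alsalti}. Further, random inputs are known to excite a fixed system with high probability in several nonlinear settings~\cite{musavi,tian,sattar}. These probabilistic results do not tell whether a given signal excites all systems in a class.

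In this paper, we ask how far beyond the linear case a hypothesis with all the features listed above can exist. The obvious candidate, full rank of a matrix of input monomials, already needs exponentially long experiments for quadratic regressors (see the appendix). We show that a \emph{quantitative} condition, which bounds correlations of the input up to a degree independent of the system order, avoids this cost. Our results are as follows.
\begin{enumerate}
\item For each fixed $d$, the condition guarantees PE of all monomials of degree at most $d$ in state and input, for every controllable LTI system of a given order and every initial state. It comes with an explicit lower bound for the leading terms (Theorem~\ref{thm:main} and Corollary~\ref{cor:FL}). The experiment length and the cost of the test are polynomial in the dimensions. They do not depend on stability margins, condition numbers, or the initial state.
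\item The condition gives a Fundamental Lemma for systems with a finite Volterra series of fixed order and possibly infinite memory, if they start at rest and have no poles outside the unit disc (Theorem~\ref{thm:volterra}).
\item Under the learning with errors assumption, no polynomial-time test that accepts an inverse-polynomial fraction of all binary inputs achieves this for unbounded Volterra order, even for stable, well-conditioned bilinear systems (Theorem~\ref{thm:barrier}).
\end{enumerate}
To our knowledge, the first result is the first polynomial-time input test for such regressors that is passed by typical signals and holds for all systems and initial states. The exponents produced by our proofs are large, so the results establish what is possible in polynomial time and do not give practical experiment lengths.

Section~\ref{sec:pe} introduces the condition and proves the main tool, which applies the state elimination of~\cite{source} recursively with long filters. Section~\ref{sec:FL} derives the Fundamental Lemmas, and Section~\ref{sec:limits} proves the barrier.

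\subsubsection*{Notation}
We write $u_{[a,b]}$ for the stacked vector of $u_a,\dots,u_b$ and $(a*u)_k=\sum_ja_ju_{k-j}$ for convolution. Time intervals consist of integers, and sums over $k<T$ start at $k=0$. The spectral radius of $A$ is $\rho(A)$, and $y^{\otimes d}$ is the $d$-th Kronecker power. The symbol $\E$ denotes the expectation obtained when the inputs are replaced by independent random vectors with a reference law $\mu$. The actual input is always deterministic. Constants in $O(\cdot)$ depend only on the degree parameters $d$ and $r$.

\section{Persistence of excitation beyond second moments}\label{sec:pe}
We define the input condition in Section~\ref{subsec:white} and collect two facts on linear recurrences in Section~\ref{subsec:filter}. In Section~\ref{subsec:core}, we show that an input satisfying the condition behaves, on average, as if it were independent of the current state.

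\subsection{Quantitative notion of whiteness}\label{subsec:white}
The reference law $\mu$ is either the standard Gaussian law on $\bbr^m$ or the uniform law on $\{-1,1\}^m$. A \emph{character} is a finite product $\chi=\prod_{j,i}\mathrm{h}_{\alpha_{ji}}(u_{j,i})$ of orthonormal Hermite polynomials in the entries of $u_0,u_1,\dots$. In the binary case, only $\mathrm h_0(x)=1$ and $\mathrm h_1(x)=x$ are used. The characters form an orthonormal basis of the polynomial functions of the input. We write $\chi_k=\chi(u_k,u_{k+1},\dots)$.

\begin{definition}\label{def:white}
Let $\kappa\geq1$. A sequence $\{u_k\}_{k=0}^{N-1}$ with values in the support of $\mu$ is \emph{$\kappa$-white of degree $D$} if
\begin{align}\label{eq:white}
\Big|\sum_{k\in I}\chi_k\Big|\leq\kappa\sqrt{|I|}
\end{align}
for every nonconstant character $\chi$ of degree at most $D$ and every interval $I$ on which $\chi_k$ is defined.
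\end{definition}

This is a local form of the correlation measure of~\cite{mauduit}, and it is close in spirit to the quasi-white test signals of~\cite{marmarelis}. In the language of~\cite{coulson,source}, it bounds Gram matrices of lifted input windows from both sides and on every interval.

We use the following elementary facts. Whiteness passes to blocks of consecutive samples, and it implies $|\chi_k|\leq\kappa$. There are at most $(mh+1)^r$ characters of degree at most $r$ in $u_0,\dots,u_{h-1}$. A monomial of degree $O(1)$, or a product of two characters of degree $O(1)$, equals its mean plus a combination of nonconstant characters in the same variables, of no larger total degree, whose coefficients have absolute sum $O(1)$.

Condition~\eqref{eq:white} can be checked with $(2mN)^{O(D)}$ arithmetic operations. Moreover, it is typical. For independent inputs with law $\mu$, the polynomial $|I|^{-1/2}\sum_{k\in I}\chi_k$ has unit variance, so its $L^p$ norm is at most $p^{D/2}$ for $p\geq2$ by hypercontractivity~\cite{odonnell}. Markov's inequality with $p=(D+3)\log(2mN)$ and a union bound show that~\eqref{eq:white} holds with probability at least $1-1/N$ for
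\begin{align}\label{eq:kappa}
\kappa=\rme\big((D+3)\log(2mN)\big)^{D/2}.
\end{align}
For this $\kappa$, all length requirements below are met by polynomially large $N$.

\subsection{Long Cayley--Hamilton filters}\label{subsec:filter}
The first lemma is a standard growth bound.

\begin{lemma}\label{lem:growth}
Suppose a sequence $\{s_k\}_{k\geq0}$ in a normed space satisfies a monic scalar linear recurrence of order $n$ whose characteristic roots have modulus at most $\rho>0$. Then
$\|s_k\|\leq(2k+1)^n\rho^k\max_{j<n}\rho^{-j}\|s_j\|$.
\end{lemma}
\begin{proof}
By scaling, let $\rho=1$. In Newton's form, the remainder of $z^k$ modulo $\prod_{i=1}^n(z-\lambda_i)$ is $\sum_{i<n}t_i\prod_{l\leq i}(z-\lambda_l)$, where the divided difference $t_i$ is a sum of $\binom ki$ monomials in the roots. The coefficients of the remainder thus have absolute sum at most $\sum_{i<n}(2k)^i\leq(2k+1)^n$.
\end{proof}

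The proof in~\cite{source} uses an annihilating polynomial of degree $n$. We need a longer one whose nonleading coefficients are small. Filters of this kind are known in adaptive denoising~\cite{harchaoui}. We include a short proof by the determinant argument of~\cite{lai}.

\begin{lemma}\label{lem:filter}
There is an absolute constant $c_0\geq3$ with the following property. Let $J\geq2$ satisfy $\omega:=c_0n^2\log J\leq J$, and let $A\in\bbr^{n\times n}$ satisfy $\rho(A)\leq1+1/J$. Then there exists $b\in\bbr^J$ with
\begin{align}\label{eq:filter}
A^J=\sum_{j=1}^Jb_jA^{J-j},\qquad\|b\|_2^2\leq\frac\omega J,\qquad\|b\|_1^2\leq\omega.
\end{align}
\end{lemma}
\begin{proof}
Let $s_k\in\bbr^n$ contain the coefficients of $z^k$ modulo the characteristic polynomial of $A$, and let $G_k=\sum_{l<k}s_ls_l^\top$. Then $G_n=I$, and Lemma~\ref{lem:growth} gives
\begin{align*}
\prod_{k=n}^J\big(1+s_k^\top G_k^{-1}s_k\big)=\det G_{J+1}\leq J^{O(n^2)}.
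\end{align*}
There are at least $J/2$ factors. For large $c_0$, some $k$ therefore satisfies $s_k^\top G_k^{-1}s_k\leq\omega/J$. The left-hand side is the least value of $\|b\|_2^2$ subject to $s_k=\sum_{j=1}^kb_js_{k-j}$, and this constraint implies $A^k=\sum_{j=1}^kb_jA^{k-j}$. Multiply by $A^{J-k}$ and pad $b$ with zeros. The last bound in~\eqref{eq:filter} follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{When does a white input act like noise?}\label{subsec:core}
Consider the system
\begin{align}\label{eq:volterra}
x_{k+1}=\calA(u_k)x_k,\qquad\calA(u)=A+\sum_{0<|\alpha|\leq d}u^\alpha A_\alpha,
\end{align}
with $x_k\in\bbr^n$ and $u_k\in\bbr^m$. In the binary case, the monomials $u^\alpha$ are multilinear. Additive input terms are included by appending a constant state.

\begin{definition}
System~\eqref{eq:volterra} is a \emph{Volterra system of depth $d$} if there are subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_d=\bbr^{1\times n}$ with $V_eA\subseteq V_e$ and $V_eA_\alpha\subseteq V_{e-1}$ for all $e\geq1$ and all $\alpha$.
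\end{definition}

Any product of the matrices $A,A_\alpha$ with $d$ or more factors $A_\alpha$ vanishes. Hence, given $x_k$, every later state is a polynomial of degree at most $d^2$ in the inputs. An LTI system with a constant state appended has depth $2$. The Kronecker product of systems of depths $d$ and $d'$ has depth $d+d'$, as witnessed by the spaces $\sum_{i+j=e}V_i\otimes V_j'$.

A \emph{readout} of level $e$, length $h$, and degree $r$ is a function $f=\sum_\chi\chi\,c_\chi x$, where $c_\chi\in V_e$ and $\chi$ ranges over the characters of degree at most $r$ in $u_0,\dots,u_{h-1}$. We define
\begin{align*}
f_k=\sum_\chi\chi_k\,c_\chi x_k,\qquad
\bar f_k=\Big(\sum_\chi(c_\chi x_k)^2\Big)^{1/2},\qquad
\beta_K(f)^2=\sum_{k<K}\E f_k^2.
\end{align*}
Thus $\bar f_k^2$ is the \emph{predicted energy}, i.e., the mean of $f_k^2$ if the inputs from time $k$ on were random. The quantity $\beta_K(f)$ depends on $x_0$ but not on the actual input. For a row vector $c$, we write $\beta_K(c)$ for the value belonging to the readout $cx$.

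\begin{theorem}\label{thm:core}
For all $d,r\geq1$ there exist $D$ and $C$ with the following property. Let $\delta\in(0,\frac12]$, $h\geq1$, and let $K\geq(2nmh\kappa/\delta)^C$ be an integer. If $\{u_k\}_{k=0}^{N-1}$ is $\kappa$-white of degree $D$, then, for any Volterra system of order at most $n$ and depth $d$ with $\rho(A)\leq1+1/K$, any $x_0$, any readout $f$ of length $h$ and degree $r$, and any $T\leq N-h+1$,
\begin{align}\label{eq:core}
\Big|\sum_{k<T}\big(f_k^2-\bar f_k^2\big)\Big|\leq\delta\sum_{k<T}\bar f_k^2+K\beta_K(f)^2.
\end{align}
\end{theorem}
\begin{proof}
We use induction on the level $e$ of $f$, for all $r$, $h$, and $\delta$ simultaneously. Level $0$ is trivial. Call a number \emph{polynomial} if it is at most $(2nmh\kappa/\delta)^{O(1)}$. The assertion becomes weaker as $K$ grows, so it suffices to find one polynomial $K$. We take $D$ to be at least $4r$, $d^2$, and the degree required by the induction hypothesis in Step 3.

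\emph{Step 1: Reduction.} Let $c\in V_e$, $R_k=cx_k$, and $\|R\|^2=\sum_{k<T}R_k^2$. It is enough to show, for each nonconstant character $\chi$ of degree at most $2r$ in $u_0,\dots,u_{h-1}$, that
\begin{align}\label{eq:cross}
\Big|\sum_{k<T}\chi_kR_k^2\Big|\leq\delta\|R\|^2+K\beta_K(c)^2.
\end{align}
Indeed,
$f_k^2-\bar f_k^2=\sum_{\chi',\chi''}(\chi'_k\chi''_k-\E\chi'\chi'')(c_{\chi'}x_k)(c_{\chi''}x_k)$.
Expand the first factor in nonconstant characters, and apply~\eqref{eq:cross} to $c=c_{\chi'}\pm c_{\chi''}$. Since $\beta_K(f)^2=\sum_\chi\beta_K(c_\chi)^2$, this gives~\eqref{eq:core} with an extra factor $O((mh+1)^r)$ on the right. That factor is absorbed by polynomial changes of $\delta$ and $K$.

\emph{Step 2: Lowering the level.} Take $b$ and $\omega$ from Lemma~\ref{lem:filter}, with $J$ to be chosen. Expanding $R_k$ in characters of the past inputs gives $R_k^2\leq\kappa^2(mJ+1)^{d^2}\E R_k^2$ for $k<J$. So these times contribute at most $\kappa^3(mJ+1)^{d^2}\beta_J(c)^2$ to~\eqref{eq:cross}. For the other times, let $T'=T-J$ and define
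\begin{align*}
S_k=\sum_{j=1}^Jb_jR_{k+J-j},\qquad g_k=R_{k+J}-S_k,\qquad w_k=\chi_{k+J},\qquad G_k=w_kg_k.
\end{align*}
The remaining part of the sum in~\eqref{eq:cross} is
\begin{align}\label{eq:three}
\sum_{k<T'}G_kg_k+2\sum_{k<T'}G_kS_k+\sum_{k<T'}w_kS_k^2.
\end{align}
Express $g_k$ through $x_k$ and the subsequent inputs. The terms without a factor $A_\alpha$ cancel by~\eqref{eq:filter}. Hence $g$ is a readout of level $e-1$. For $0\leq t<J$, so is $G^t$, defined by $G^t_k=G_{k+t}$. It has length $J+t+h$ and degree $d^2+2r$, and we sum it over $k<T'-t$.

\emph{Step 3: The first two sums.} Apply the induction hypothesis with accuracy $1/J$, and let $K_1$ be a constant that it provides for all lengths up to $2J+h$. Put
\begin{align*}
\Xi=\omega K_1\beta_{K_1+2J}(c)^2,\qquad Y=\omega\|R\|^2/J+\Xi.
\end{align*}
For random inputs, $w_k$ is independent of $g_k$ and has mean zero and variance one. Thus $\bar G_k=\bar g_k$ and $\E G_k^2=\E g_k^2$. Young's inequality gives $\sum_{k<T'}g_k^2=O(\omega\|R\|^2)$, and it shows that $K_1\beta_{K_1}(g)^2$ and $K_1\beta_{K_1}(G^t)^2$ are $O(\Xi)$. Applying~\eqref{eq:core} in turn to $g$, to $G$, and to $G^t$, we find that all their actual and predicted energy sums are $O(\omega\|R\|^2+\Xi)$.

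For every fixed state, $G$ and $g$ are orthogonal as functions of the random inputs. So are $G$ and $G^t$ for $t\geq1$: the latest input on which $w_{k+t}$ depends occurs in no other factor of $G_kG_{k+t}$, and $w_{k+t}$ has mean zero in that input. The sum and the difference of two orthogonal readouts have the same predicted energy. Applying~\eqref{eq:core} to both and subtracting yields
\begin{align}\label{eq:orth}
\Big|\sum_{k<T'}G_kg_k\Big|=O(Y),\qquad\Big|\sum_{k<T'-t}G_kG_{k+t}\Big|=O(Y)\quad(1\leq t<J).
\end{align}
Let $\gamma_t=\sum_jb_jb_{j+t}$. Then $|\gamma_t|\leq\omega/J$, and $\gamma_t=0$ for $|t|\geq J$. Write $S=\mathbf BR$, so that $\mathbf B\mathbf B^\top$ has entries $\gamma_{k-l}$. By~\eqref{eq:orth},
\begin{align*}
\|\mathbf B^\top G\|^2=\sum_{k,l<T'}\gamma_{k-l}G_kG_l\leq\frac\omega J\,O\big(\omega\|R\|^2+\Xi+JY\big)=O(\omega Y).
\end{align*}
Hence the second sum in~\eqref{eq:three} is $O\big(\omega J^{-1/2}\|R\|^2+\|R\|\sqrt{\omega\Xi}\big)$.

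\emph{Step 4: The third sum.} Split $[0,T')$ into intervals $I$ of length $J$, the last one possibly shorter. Each sum $\sum_{k\in I}w_kS_k^2$ is a quadratic form in $R$, and each entry of $R$ occurs in at most two of these forms. The squared Frobenius norm of one form is
\begin{align*}
\sum_{k,l\in I}w_kw_l\gamma_{k-l}^2\leq J\gamma_0^2+O(\kappa\sqrt J)\sum_t\gamma_t^2=O\big(\kappa\omega^2J^{-1/2}\big).
\end{align*}
Here we applied~\eqref{eq:white} at each lag, using that different shifts of $\chi$ are orthonormal, and then $\sum_t\gamma_t^2\leq\|b\|_1^2\|b\|_2^2\leq\omega^2/J$. So the third sum is $O(\sqrt\kappa\,\omega J^{-1/4}\|R\|^2)$.

Altogether, the absolute value of~\eqref{eq:three} is at most
\begin{align*}
\big(O(\sqrt\kappa\,\omega J^{-1/4})+\delta/2\big)\|R\|^2+O(\omega\Xi/\delta).
\end{align*}
A polynomial $J$ makes the first coefficient at most $\delta$ and ensures $\omega\leq J$. Then $K_1$ is polynomial, and~\eqref{eq:cross} holds for a polynomial $K\geq K_1+2J$. For this $K$, the assumption on $\rho(A)$ justifies both Lemma~\ref{lem:filter} and the induction hypothesis.
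\end{proof}

Theorem~\ref{thm:core} is a deterministic substitute for a martingale inequality. The state may depend on the entire past, and it is never approximated by a function of finitely many inputs. Apart from the initial term, the error is measured by the energy along the actual trajectory. This is why no stability margin enters.

\section{A quantitative Fundamental Lemma of degree $d$}\label{sec:FL}
We now prove our main result, which concerns LTI systems and has no restriction on the poles or the initial state. Afterwards, we treat general Volterra systems.

\subsection{Polynomial lifts of linear systems}
By the Cayley--Hamilton theorem, every trajectory of an LTI system of order $n$ satisfies
\begin{align}\label{eq:io}
\sum_{j=0}^na_jy_{k-j}=Mu_{[k-n,k]}\quad(n\leq k<N),\qquad a_0\neq0,\quad\|a\|_1=1,
\end{align}
with scalars $a_j$ and a matrix $M$ that do not depend on the trajectory. The matrix $M$ has full row rank exactly if the system is output reachable~\cite{green},~\cite[Section II-B]{source}. For a polynomial $P$ of degree at most $d$, we write its homogeneous part of degree $d$ as $\theta^\top y^{\otimes d}$ with a symmetric tensor $\theta$.

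\begin{theorem}\label{thm:main}
For every $d\geq1$ there exist $D$ and $C$ with the following property. Let $\varepsilon\in(0,1)$, and let $\{u_k\}_{k=0}^{N-1}$ be $\kappa$-white of degree $D$ for the Gaussian law, with $N\geq(2\kappa mn/\varepsilon)^C$. Then, for any $a$, $M$, and $y$ satisfying~\eqref{eq:io} and any polynomial $P$ of degree at most $d$,
\begin{align}\label{eq:main}
\sum_{k=n}^{N-1}P(y_k)^2\geq(1-\varepsilon)\,N\,d!\;\theta^\top(MM^\top)^{\otimes d}\,\theta.
\end{align}
\end{theorem}
\begin{proof}
Let $\sigma^2=d!\,\theta^\top(MM^\top)^{\otimes d}\theta$, and assume $\sigma>0$. It suffices to prove the bound with $1-6\varepsilon$ in place of $1-\varepsilon$ for $\varepsilon\leq1/8$. The numbers $\kappa',H,K,T$ introduced below are at most $(2\kappa mn\varepsilon^{-1}\log N)^{O(1)}$. By enlarging $C$, we can therefore make any fixed polynomial in them smaller than $\varepsilon N$.

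\emph{Step 1: Reflecting the unstable poles.} Write $a(z)=\sum_ja_jz^j=a_0\prod_{i=1}^n(1-\lambda_iz)$. Obtain $\tilde a$ by replacing each factor with $|\lambda_i|>1$ by $z-\bar\lambda_i$. Then $\tilde a$ is real, $|\tilde a|=|a|$ on the unit circle, and $\tilde a(z)=\tilde a_0\prod_i(1-\tilde\lambda_iz)$ with $|\tilde\lambda_i|\leq1$. Further, $\tilde a(z)/a(z)=\sum_{j\geq0}\vartheta_jz^{-j}$ is a Blaschke product in $1/z$ of degree at most $n$. Parseval's identity and the argument principle give
\begin{align}\label{eq:blaschke}
\sum_j\vartheta_j^2=1,\qquad\sum_j\vartheta_j\vartheta_{j+t}=0\quad(t\neq0),\qquad\sum_jj\vartheta_j^2\leq n.
\end{align}
In particular, $\sum_{j<N}|\vartheta_j|\leq1+\sqrt{n(1+\log N)}$. Extend $u$ by zero and set $v_k=\sum_{j\geq0}\vartheta_ju_{k+j}$, so that $a*v=\tilde a*u$.

We claim that $v$ is $\kappa'$-white of degree $D$ on $[0,N_1)$, where $N_1=\lfloor(1-\varepsilon)N\rfloor$ and $\kappa'=O(\kappa(n\varepsilon^{-1}\log N)^D)$. Let $\pi_k$ be the shifts of a monomial of degree at most $D$ in these samples of $v$, and expand $\pi_k$ into shifted monomials in $u$. For each of them, the times $k\in I$ at which all its indices are below $N$ form an interval, and it vanishes at the other times. Thus~\eqref{eq:white} gives
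\begin{align*}
\Big|\sum_{k\in I}(\pi_k-\E\pi_k)\Big|=O\big(\kappa(n\log N)^{D/2}\sqrt{|I|}\big),
\end{align*}
where $\E$ refers to independent Gaussian $u_0,\dots,u_{N-1}$. Under that law, $v_0,\dots,v_{N_1-1}$ are jointly Gaussian. By~\eqref{eq:blaschke}, their covariances differ from those of white noise by at most $\sum_{j\geq\varepsilon N}\vartheta_j^2\leq n/(\varepsilon N)$. Gaussian moments are polynomials in the covariances, so $\E\pi_k$ is within $O(n/(\varepsilon N))$ of its white noise value. Writing a character as a combination of monomials proves the claim.

\emph{Step 2: The forced response.} Define $w$ by $w_k=0$ for $k<0$ and $(\tilde a*w)_k=v_k$ for $k\geq0$, and let $\xi_k=w_{[k-n,k]}$. Since $2^n|\tilde a_0|\geq\|\tilde a\|_2=\|a\|_2\geq(n+1)^{-1/2}$, the first $N$ Taylor coefficients of $1/\tilde a$ are at most $N^{O(n)}$ in modulus. Hence $\|\xi_k\|\leq N^{O(n)}$ for $k<N_1$.

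Let $\E_s$ denote the expectation when the $v_j$ with $j\geq s$ are replaced by independent standard Gaussian vectors. For $0\leq s\leq k-n$ and $k<N_1$, this makes $\xi_k$ Gaussian, with mean and covariance $\Sigma$ of norm at most $N^{O(n)}$. Moreover, $\Sigma\succeq I$. Indeed, up to terms determined by earlier inputs, $v_{[k-n,k]}$ is the image of $\xi_k$ under an invertible triangular Toeplitz matrix of norm at most $\max_{|z|=1}|\tilde a(z)|\leq\|a\|_1=1$.

For a polynomial $Q(\xi)$ of degree at most $d$, let $\|Q\|$ be its $L^2$ norm under the standard Gaussian law. An affine substitution whose coefficients, and those of its inverse, are at most $N^{O(n)}$ changes this norm by a factor of at most $N^{O(n)}$. Put $H=(2n+1)^d$ and $\Lambda=N^{c_1H}$, with $c_1\geq1$ sufficiently large in terms of $d$. For $s$ and $k$ as above,
\begin{align}\label{eq:crude}
|Q(\xi_k)|\leq\Lambda\|Q\|,\qquad\Lambda^{-2}\|Q\|^2\leq\E_sQ(\xi_k)^2\leq\Lambda^2\|Q\|^2.
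\end{align}
If the part of degree $d$ of $Q$ is $\theta^\top(M\xi)^{\otimes d}$, then the Hermite component of degree $d$ of $Q(\xi_k)$ has energy $d!\,\theta^\top(M\Sigma M^\top)^{\otimes d}\theta$. For such $Q$,
\begin{align}\label{eq:top}
\E_sQ(\xi_k)^2\geq\sigma^2\qquad\text{and, likewise,}\qquad\|Q\|\geq\sigma.
\end{align}

\emph{Step 3: The free response.} Let $y^0_k=y_k-M\xi_k$. From~\eqref{eq:io} and $a*v=\tilde a*u$, we get $(\tilde a*a*y^0)_k=0$ for $2n\leq k<N$. On this range, $y_k^0$ is therefore the output of an autonomous linear system of order at most $2n$. After its nilpotent part is discarded, its state matrix $F$ is invertible. Consequently,
\begin{align*}
P(y_k)=Q_k(\xi_k),\qquad Q_k(\xi):=P(M\xi+y_k^0),
\end{align*}
where the polynomial $Q_k$ is a linear output of the autonomous system with state matrix $\mathbf F=\mathrm{diag}(1,F)^{\otimes d}$, of order at most $H$. We use this system to define $Q_k$ for all $k$.

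Let $K\geq H$ be a polynomial constant from Theorem~\ref{thm:core} for order $H(mn+1)^d$, depth $2d$, length $n+1$, degree $d$, whiteness constant $\kappa'$, and $\delta=\varepsilon$. Take $D$ from the same theorem, and put $\eta=1/(2K(H+1))$. Sort the moduli of the eigenvalues of $\mathbf F$, and cut the list wherever two neighbors have ratio larger than $\rme^\eta$. The extreme moduli of the $i$-th resulting cluster satisfy $\rho_i^-\leq\rho_i^+\leq\rme^{H\eta}\rho_i^-$.

The real spectral decomposition of $\mathbf F$ gives $Q_k=\sum_iQ_k^i$. We discard identically zero terms and assign the index $0$ to the cluster containing $1$. The part of degree $d$ of $Q_k$ does not depend on $k$. Since sequences with disjoint characteristic roots are linearly independent, it belongs entirely to $Q_k^0$. So~\eqref{eq:top} applies to every $Q^0_k$.

Define the amplitude $\alpha_i(k)=\max_{j<H}(\rho_i^+)^{-j}\|Q^i_{k+j}\|>0$. Lemma~\ref{lem:growth}, applied forward and backward in time, and $\rme^{H^2\eta}\leq\rme$ yield
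\begin{align}\label{eq:amp}
\Lambda^{-1}(\rho_i^-)^j\leq\alpha_i(k+j)/\alpha_i(k)\leq\Lambda(\rho_i^+)^j\qquad(0\leq j\leq N).
\end{align}
Let $T=H+K+\lceil22\eta^{-1}\log\Lambda\rceil$. Call an interval $I\subseteq[2n,N_1)$ of length $T$ \emph{good} if some cluster $i$ dominates, meaning that $\alpha_{i'}\leq\Lambda^{-10}\alpha_i$ on $I$ for all $i'\neq i$.

By~\eqref{eq:amp}, the ratio of the amplitude of a higher cluster to that of a lower one is multiplied by at least $\Lambda^{-2}\rme^{\eta j}$ in $j$ steps. From $T$ steps after it first exceeds $\Lambda^{-10}$, it is thus at least $\Lambda^{10}$. Each pair of clusters therefore has a transition interval of length $T$, and any $I$ that avoids all of these is good. The number of good intervals is at least
\begin{align}\label{eq:count}
N_1-2n-(H^2+1)T\geq(1-2\varepsilon)N.
\end{align}

\emph{Step 4: One good interval.} Let $i$ dominate on $I=[s,t)$, and set $\gamma=\rme^{-\eta}\rho_i^-$. Let $\zeta_k$ be the component of the state of $\mathbf F$ in the spectral subspace of cluster $i$. The vector
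\begin{align*}
\gamma^{-k}\zeta_k\otimes\begin{bmatrix}1\\w_{[k-2n,k-n-1]}\end{bmatrix}^{\otimes d}
\end{align*}
is the state of a Volterra system of depth $2d$ with input $v_{k-n}$. Its spectral radius is at most $\rho_i^+/\gamma\leq\rme^{1/(2K)}\leq1+1/K$. The signal $f_k=\gamma^{-k}Q_k^i(\xi_k)$ is a readout of length $n+1$ and degree $d$. Its predicted energy on $I$ is
\begin{align*}
S=\sum_{k\in I}\gamma^{-2k}\,\E_{k-n}Q_k^i(\xi_k)^2.
\end{align*}
By~\eqref{eq:crude} and $\gamma\leq\rho_i^+$, we have $\gamma^{-(t-H)}\alpha_i(t-H)\leq\Lambda\sqrt S$. Comparing with this value through~\eqref{eq:amp} gives
\begin{align}\label{eq:ampS}
\gamma^{-k}\alpha_i(k)\leq\Lambda^3\sqrt S\quad(k\in I),\qquad
\gamma^{-k}\alpha_i(k)\leq\Lambda^{-20}\sqrt S\quad(s\leq k<s+K).
\end{align}
Apply Theorem~\ref{thm:core} with initial time $s$. By~\eqref{eq:crude} and~\eqref{eq:ampS}, its initial term is
\begin{align*}
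K\sum_{k=s}^{s+K-1}\gamma^{-2k}\,\E_{s-n}Q^i_k(\xi_k)^2\leq K^2\Lambda^{-38}S\leq\varepsilon S.
\end{align*}
Hence $\sum_{k\in I}f_k^2\geq(1-2\varepsilon)S$. The other clusters contribute
\begin{align*}
\sum_{k\in I}\gamma^{-2k}\Big(\sum_{i'\neq i}Q_k^{i'}(\xi_k)\Big)^2\leq NH^2\Lambda^{-12}S\leq\varepsilon^2S.
\end{align*}
The triangle inequality now shows that
\begin{align}\label{eq:local}
\sum_{k\in I}\gamma^{-2k}P(y_k)^2\geq(1-4\varepsilon)S.
\end{align}

\emph{Step 5: Summation.} Suppose that some good interval has a dominant cluster $i\neq0$. Then~\eqref{eq:top} and~\eqref{eq:ampS} give $\gamma^{-k}\sigma\leq\gamma^{-k}\alpha_0(k)\leq\Lambda^{-7}\sqrt S$ on $I$. With~\eqref{eq:local}, this implies $\sum_{k\in I}P(y_k)^2\geq\Lambda^{14}\sigma^2/2\geq N\sigma^2$, as required.

Otherwise, cluster $0$ dominates on all good intervals $[t-T,t)$, and $\gamma$ is the same for all of them. Then~\eqref{eq:top} and~\eqref{eq:local} give
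\begin{align*}
\sum_{j=1}^T\gamma^{2j}P(y_{t-j})^2\geq(1-4\varepsilon)\sigma^2\sum_{j=1}^T\gamma^{2j}.
\end{align*}
Sum over the good intervals and divide by $\sum_j\gamma^{2j}$. By~\eqref{eq:count}, we obtain $\sum_{k=n}^{N-1}P(y_k)^2\geq(1-6\varepsilon)N\sigma^2$.
\end{proof}

The factor $N\,d!$ in~\eqref{eq:main} is asymptotically attained for $y=u$ and a Hermite polynomial $P$. The lower-order coefficients of $P$ cannot be controlled uniformly in the initial state, as an integrator with $P(y)=1-y/y_0$ and $y_0\to\infty$ shows.

To obtain a Fundamental Lemma, consider $x_{k+1}=Ax_k+Bu_k$ and let $\phi_k=(x_k,u_{[k,k+L-1]})$. The proof of~\cite[Theorem III.2]{source} constructs a matrix $Z$ such that
\begin{align}\label{eq:Z}
\sum_{j=0}^n\hat a_j\phi_{k-j}=Zu_{[k-n,k+L-1]}\qquad(n\leq k\leq N-L).
\end{align}
Here $\sum_j\hat a_jz^{n-j}$ is the characteristic polynomial of $A$, scaled to $\|\hat a\|_2=1$. It is also shown there that $Z$ has full row rank if $(A,B)$ is controllable.

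\begin{corollary}\label{cor:FL}
For every $d\geq1$ there exist $D$ and $C$ with the following property. Let $\varepsilon\in(0,1)$, and let $\{u_k\}_{k=0}^{N-1}$ be $\kappa$-white of degree $D$ for the Gaussian law, with $N\geq(2\kappa m(n+L)/\varepsilon)^C$. Then, for any controllable $(A,B)$ of order $n$, any $x_0$, and any polynomial $P$ of degree at most $d$,
\begin{align}\label{eq:FLbound}
\sum_{k=0}^{N-L}P(\phi_k)^2\geq(1-\varepsilon)\,N\,d!\;\theta^\top\Big(\frac{ZZ^\top}{n+1}\Big)^{\otimes d}\theta.
\end{align}
Further, no nonzero polynomial of degree at most $d$ vanishes on all $\phi_k$. If $y_k$ is a polynomial of degree $g\geq1$ in $(x_k,u_k)$, and $\Psi$ is a polynomial map of degree at most $d/g$, then
\begin{align}\label{eq:span}
\mathrm{span}\big\{\Psi(u_{[k,k+L-1]},y_{[k,k+L-1]})\big\}_{k=0}^{N-L}
=\mathrm{span}\big\{\Psi(\bar u,\bar y)\mid(\bar u,\bar y)\text{ is a trajectory of length }L\big\}.
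\end{align}
\end{corollary}
\begin{proof}
By~\eqref{eq:Z}, the sequence $\phi_{k-L+1}$, extended arbitrarily to $k<L-1$, satisfies~\eqref{eq:io} with order $n+L-1$. Here $a$ is $\hat a/\|\hat a\|_1$ padded with zeros, and $M=Z/\|\hat a\|_1$. Since $\|\hat a\|_1^2\leq n+1$, Theorem~\ref{thm:main} gives~\eqref{eq:FLbound}. Choose $D$ and $C$ to serve all degrees $1,\dots,d$. For a nonconstant $P$, the bound for its exact degree is positive because $ZZ^\top\succ0$. Finally, a linear functional that annihilates the left-hand side of~\eqref{eq:span} defines a polynomial of degree at most $d$ in $\phi$ that vanishes on the data. This polynomial is zero, so the functional annihilates the right-hand side as well.
\end{proof}

For $d=1$,~\eqref{eq:FLbound} is the bound of~\cite{source} for an input with Gram matrix close to $NI$, and~\eqref{eq:span} contains the conclusion of~\cite{willems}. For $d=2$ and $L=1$, the corollary guarantees full rank of the quadratic regressors of~\cite{bradtke}. It also applies under linear state feedback if the exploration signal passes the test. For $g>1$, it turns the condition of~\cite[Assumption 3]{sasfi} on the measured data into a consequence of an input test, for all polynomial Wiener systems with a controllable linear part.

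\subsection{Volterra systems at rest}
We now allow dynamics both before and after the nonlinearities. In exchange, we restrict the poles and the initial state. Both reference laws are allowed.

\begin{theorem}\label{thm:volterra}
For every $d\geq1$ there exist $D$ and $C$ with the following property. Let $\{u_k\}_{k=0}^{N-1}$ be $\kappa$-white of degree $D$, with $N\geq(2\kappa mn)^C$. Then, for any Volterra system of order $n$ and depth $d$ with $\rho(A)\leq1$, and any $x_0$ with $Ax_0=x_0$, the span of $\{x_k\mid N/2\leq k\leq N\}$ contains every state reachable from $x_0$.
\end{theorem}
\begin{proof}
A \emph{word} with $i$ factors is a product $W=A^{j_1}A_{\alpha_1}\cdots A^{j_i}A_{\alpha_i}$. It is the identity for $i=0$ and vanishes for $i\geq d$. Call it \emph{short} if all $j_l<n$. Since $Ax_0=x_0$, a state reached in $k$ steps equals $x_0$ plus a sum of terms $Wx_0$ with $i\geq1$ and all $j_l<k$, each multiplied by a monomial in the inputs.

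Suppose $cx_k=0$ for $N/2\leq k\leq N$. Let $\tau_i$ be the maximum of $|cWx_0|$ over the short words with at least $i$ factors, so that $\tau_d=0$. By the Cayley--Hamilton theorem, it suffices to show $\tau_0=0$. Lemma~\ref{lem:growth}, applied to each exponent, gives $|cWx_0|\leq N^{O(n)}\tau_i$ for all words with at least $i$ factors and exponents at most $2N$.

Let $h=nd$, and consider the readout $f_k=cx_{k+h}$, which has length $h$ and degree $d^2$. For $k\leq N-h$, the above expansion bounds both $f_k^2$ and $\E f_k^2$ by $N^{O(n)}\tau_0^2$.

Conversely, let $W$ be a short word with $i<d$ factors. For some $j\leq h$, the number $cWA^jx_k$ is the coefficient of a monomial of $f_k$, viewed as a polynomial in $u_{[k,k+h-1]}$. Its modulus is therefore at most $N^{O(1)}\bar f_k$. Expanding $x_k$ shows that it equals $cWx_0$ plus terms from words with more than $i$ factors. Thus $\tau_i\leq N^{O(n)}(\bar f_k+\tau_{i+1})$, and iteration gives $\tau_0\leq N^{O(n)}\bar f_k$.

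Take the least admissible $K$ in Theorem~\ref{thm:core} for $\delta=1/2$, and let $\gamma=1+1/K$. For large $C$, we have $K+h\leq N/2$. The system with matrix $\gamma\calA(u)$ has state $\gamma^kx_k$, and the readout with the same coefficients as $f$ takes the values $\gamma^kf_k$. Since $f_k=0$ for $N/2\leq k\leq N-h$,~\eqref{eq:core} gives
\begin{align*}
\tfrac12\gamma^{2(N-h)}\bar f_{N-h}^2\leq\sum_{k\leq N-h}\gamma^{2k}f_k^2+K\sum_{k<K}\gamma^{2k}\E f_k^2\leq\gamma^NN^{O(n)}\tau_0^2.
\end{align*}
Hence $2^{(N-2h)/K}\tau_0^2\leq N^{O(n)}\tau_0^2$. For large $C$, this forces $\tau_0=0$.
\end{proof}

Consider any feedforward interconnection of a fixed number of LTI blocks with poles in the closed unit disc and polynomial maps of fixed degree, started at an equilibrium for zero input. Hammerstein--Wiener and Wiener--Hammerstein systems are examples. Polynomial maps are absorbed by Kronecker products, and each further LTI block adds a bounded amount to the depth. Delay lines are LTI blocks, so the monomials of fixed degree in $L$ consecutive inputs and outputs are linear functions of the state of a Volterra system of fixed depth and polynomial order. By Theorem~\ref{thm:volterra}, any linear relation among these monomials that holds on the data holds on all trajectories from the equilibrium.

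\section{Limits of checkable input conditions}\label{sec:limits}
Theorem~\ref{thm:volterra} gives a polynomial-time test for each fixed depth. We now show that, under a standard cryptographic assumption, no polynomial-time test of any form handles all depths while accepting typical binary inputs.

\begin{assumption}[Learning with errors~\cite{regev,brakerski}]\label{ass:lwe}
Let $q\in[\ell^2,2\ell^2)$ be a power of two, and let $s\in\bbz_q^\ell$ be uniform. Consider independent samples $(a,a^\top s+e)$, where $a\in\bbz_q^\ell$ is uniform and $e$ is a rounded centered Gaussian of standard deviation $\ell$. No probabilistic algorithm running in time polynomial in $\ell$ distinguishes polynomially many such samples from uniform ones with nonnegligible advantage.
\end{assumption}

Let $\calB_n$ be the class of bilinear systems
\begin{align*}
x_{k+1}=(A+u_kA')x_k+Bu_k,\qquad u_k\in\{-1,1\},
\end{align*}
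of order at most $n$ with the following properties:
\begin{itemize}
\item The entries of $A\pm A'$ and $B$ lie in $[-1,1]$, and every product of $n$ factors $A\pm A'$ vanishes.
\item All states reachable from $0$ have entries in $[-1,1]$.
\item The reachability Gramian $W=\E\,x_nx_n^\top$ satisfies $W\succeq I/n$.
\end{itemize}
With a constant state appended, these are Volterra systems of depth $n+1$ with spectral radius one. Let $\psi_k=(x_k,u_k,u_kx_k)$. We call an input \emph{informative} if $\sum_{k<N}\psi_k\psi_k^\top\succ0$ for every system in $\calB_n$ started at $x_0=0$.

\begin{theorem}\label{thm:barrier}
Fix an integer $c\geq9$, and let $N=n^c$.
\begin{enumerate}
\item[(a)] With probability tending to one as $n\to\infty$, a uniformly random binary input of length $N$ satisfies $\sum_{k<N}\psi_k\psi_k^\top\succeq\frac N{4n}I$ for all systems in $\calB_n$ and all $x_0$.
\item[(b)] Under Assumption~\ref{ass:lwe}, no polynomial-time algorithm accepts only informative inputs and, for all large $n$, accepts at least an inverse-polynomial fraction of $\{-1,1\}^N$.
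\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $k\geq n$, the vector $\psi_k$ depends only on $u_{[k-n,k]}$ and has entries in $[-1,1]$. Since $\E x_k=0$, its second moment is $\mathrm{diag}(W,1,W)\succeq I/n$. Apply Hoeffding's inequality entrywise on each residue class modulo $n+1$. For a fixed system, the average of $\psi_k\psi_k^\top$ over $n\leq k<N$ is then within $1/(4n)$ of its mean in norm, except with probability $n^{O(1)}\exp(-\Omega(N/n^5))$.

These averages are $n^{O(n)}$-Lipschitz in the $O(n^2)$ system parameters. Hence $\exp(O(n^3\log n))$ members of $\calB_n$ approximate all others within $1/(4n)$, for all inputs. As $N/n^5\geq n^4$, a union bound proves (a).

(b) We construct pseudorandom inputs that never reach one state coordinate. Encode a sample $(a,b)\in\bbz_q^{\ell+1}$ by $\lambda=(\ell+1)\log_2q$ signs, and choose $r$ with $\lambda\leq2^r<2\lambda$. A \emph{marker} consists of $r$ minus signs followed by a plus sign. A time $t\geq\lambda+r$ is a \emph{trigger} if a marker ends at $t$ and none ends in $[t-\lambda,t-1]$. Two triggers are more than $\lambda$ steps apart. Markers cannot overlap, so for uniform signs a given time $t\geq\lambda+r$ is a trigger with probability at least $2^{-r-1}(1-\lambda2^{-r-1})\geq1/(8\lambda)$.

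Fix $s$. Call a word of length $2\lambda+r+1$ \emph{$s$-special} if its first $\lambda+r+1$ signs end in a trigger and the others encode a pair with $b-a^\top s=q/2$. A uniform word is $s$-special with probability at least $1/(8\lambda q)$. These words are recognized by a deterministic layered automaton with one start node and one accepting node. It first stores the number of trailing minus signs, capped at $r$, and then a partial sum modulo $q$. Rejection is represented by a missing transition. For large $\ell$, the automaton has at most $\nu=(2\lambda+r+2)q$ nodes.

Put $n=16\lambda q\nu$. As long as some node is reached by a uniform word with probability below $1/n$, delete it. The acceptance probability falls by at most $\nu/n=1/(16\lambda q)$ in total. Thus the accepting node survives, and only $s$-special words are accepted.

Use the remaining nodes as state coordinates. Let $A\pm A'$ be the zero-one transition matrices of the signs $\pm1$, and let $B$ indicate the start node. For $x_0=0$ and $j<k$, layer $j$ of $x_k$ contains the value $u_{k-1-j}$ at the node reached by reading $u_{[k-j,k-1]}$, if there is one. All other entries are zero. Two entries of one layer are never nonzero together. Entries of different layers are uncorrelated, because the older of their two signs is independent of all other factors. Hence $W$ is diagonal with entries at least $1/n$, and the system belongs to $\calB_n$. If an input contains no $s$-special window, then the accepting coordinate stays zero, so the input is not informative.

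Given a list of samples, generate $N$ signs as follows. Emit independent uniform signs, except that directly after each trigger the encoding of a fresh sample is emitted. This does not require knowledge of $s$. For uniform samples, the resulting input is exactly uniform, and an algorithm as in (b) accepts it with inverse-polynomial probability. For samples with secret $s$, an $s$-special window requires some error to equal $q/2$ modulo $q$, which has negligible probability. The algorithm then accepts with negligible probability. Since $n$ and $N$ are polynomial in $\ell$, this contradicts Assumption~\ref{ass:lwe}.
\end{proof}

The argument follows the pattern of the natural proofs barrier~\cite{razborov}, and the encoding of cryptographic problems in automata goes back to~\cite{kearns}. Part (b) carries over to every class containing $\calB_n$, such as parameter-varying systems scheduled by their input. It does not exclude specially designed inputs, or rank tests on measured data. It excludes an efficient a priori condition that, like classical PE, holds for typical binary signals.

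\section{Conclusion}
We showed that bounds on the correlations of the input, checkable in polynomial time, give a quantitative Fundamental Lemma of any fixed degree for all controllable linear systems and all initial states. The same condition covers Volterra systems of fixed depth that start at rest and have no poles outside the unit disc. Under the learning with errors assumption, no comparable condition on binary inputs exists for unbounded depth. Our condition is sufficient but not necessary. Finding the best exponents, in particular for $d=2$, and allowing arbitrary poles and initial states in Theorem~\ref{thm:volterra} remain open.

\section*{Appendix: On rank conditions in place of Definition~\ref{def:white}}
One might hope to replace whiteness by the requirement that the monomials of degree at most $D$ in the windows $u_{[k,k+h-1]}$ be linearly independent along the data. For completeness, we verify that this needs exponentially many samples to exclude quadratic relations in $(x_k,u_k)$. Consider the chain of $n$ integrators $u=\Delta^ny$, where $\Delta$ is the forward difference and $x_k=y_{[k,k+n-1]}$.

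First, $h>n$ is necessary. Let $y_k=\sum_{i=1}^np_i^k$ with distinct primes $p_i$. The window $u_{[k,k+n-1]}$ is an invertible linear image of $(p_i^k)_i$, and distinct monomials in the $p_i$ have distinct values. So the rank condition holds for $h\leq n$ and any $D$ once $N$ is large. Yet all $(x_k,u_k)$ lie in a subspace of dimension $n$.

Second, $D>n+1$ is necessary for every $h$. Let $y$ be a sign sequence containing all sign patterns of length $h+n$, so that the relation $y_k^2=1$ holds on the data. Suppose a polynomial $P$ of exact degree $i$, with $1\leq i\leq n+1$, vanishes on all input windows. Then $P\circ\Delta^n$ vanishes on $\{-1,1\}^{h+n}$. Its leading symmetric coefficient tensor $\theta(k_1,\dots,k_i)$ has three properties:
\begin{itemize}
\item It is nonzero, because $\Delta^n$ is onto.
\item It vanishes at distinct indices, because multilinear monomials are independent on the cube.
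\item As a function of $k_1$, it is orthogonal to $\ker\Delta^n$, i.e., to all polynomials of degree below $n$.
\end{itemize}
Choose a nonzero entry with as many distinct indices as possible. By symmetry, assume $k_1=k_2$. Varying $k_1$ alone gives a nonzero function supported on $\{k_2,\dots,k_i\}$, a set of at most $n$ points. By interpolation, this contradicts the third property. Hence the input satisfies the rank condition for $D=n+1$.

A valid rank condition of this form therefore involves at least $\binom{2n+3}{n+1}\geq2^n$ monomials, and at least as many samples. In Corollary~\ref{cor:FL}, the degree $D$ is independent of $n$ and a polynomial number of samples suffices.

\begin{thebibliography}{99}\small
\bibitem{willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol. 54, pp. 325--329, 2005.
\bibitem{survey} I. Markovsky and F. D\"orfler, ``Behavioral systems theory in data-driven analysis, signal processing, and control,'' \emph{Annu. Rev. Control}, vol. 52, pp. 42--64, 2021.
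\bibitem{shakouri} A. Shakouri, H. J. van Waarde, and M. K. Camlibel, ``A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs,'' arXiv:2503.12489, 2025.
\bibitem{coulson} J. Coulson, H. J. van Waarde, and F. D\"orfler, ``Robust fundamental lemma for data-driven control,'' arXiv:2205.06636, 2022.
\bibitem{source} J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. D\"orfler, and F. Allg\"ower, ``A quantitative and constructive proof of Willems' Fundamental Lemma and its implications,'' arXiv:2208.00905, 2022.
\bibitem{green} M. Green and J. B. Moore, ``Persistence of excitation in linear systems,'' \emph{Syst. Control Lett.}, vol. 7, pp. 351--360, 1986.
\bibitem{hw} J. Berberich and F. Allg\"ower, ``A trajectory-based framework for data-driven system analysis and control,'' in \emph{Proc. European Control Conf.}, 2020.
\bibitem{rueda} J. G. Rueda-Escobedo and J. Schiffer, ``Data-driven internal model control of second-order discrete Volterra systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020.
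\bibitem{verhoek} C. Verhoek, R. T\'oth, S. Haesaert, and A. Koch, ``Fundamental lemma for data-driven analysis of linear parameter-varying systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.
\bibitem{sasfi} A. Sasfi, F. D\"orfler, I. Markovsky, and J. Eising, ``Data-driven control of polynomial systems using implicit methods,'' arXiv:2611.24600, 2026.
\bibitem{bradtke} S. J. Bradtke, B. E. Ydstie, and A. G. Barto, ``Adaptive linear quadratic control using policy iteration,'' in \emph{Proc. American Control Conf.}, 1994.
\bibitem{nowak} R. D. Nowak and B. D. Van Veen, ``Random and pseudorandom inputs for Volterra filter identification,'' \emph{IEEE Trans. Signal Process.}, vol. 42, 1994.
\bibitem{alsalti} M. Alsalti, V. G. Lopez, and M. A. M\"uller, ``On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
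\bibitem{musavi} N. Musavi, Z. Guo, G. Dullerud, and Y. Li, ``Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees,'' arXiv:2411.00656, 2024.
\bibitem{tian} Y. Tian, K. Zhang, R. Tedrake, and S. Sra, ``Cost-driven representation learning for linear quadratic Gaussian control: Part II,'' arXiv:2603.07437, 2026.
\bibitem{sattar} Y. Sattar, Y. Jedra, R. Str\"asser, F. Allg\"ower, M. Fazel, and S. Dean, ``Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems,'' arXiv:2609.22338, 2026.
\bibitem{mauduit} C. Mauduit and A. S\'ark\"ozy, ``On finite pseudorandom binary sequences I,'' \emph{Acta Arith.}, vol. 82, pp. 365--377, 1997.
\bibitem{marmarelis} V. Z. Marmarelis, ``Identification of nonlinear systems through quasi-white test signals,'' Ph.D. thesis, California Institute of Technology, 1976.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014, Chapters 9 and 11.
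\bibitem{harchaoui} Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, ``Adaptive recovery of signals by convex optimization,'' in \emph{Proc. Conf. Learning Theory}, 2015.
\bibitem{lai} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol. 10, pp. 154--166, 1982.
\bibitem{regev} O. Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, vol. 56, no. 6, 2009.
\bibitem{brakerski} Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehl\'e, ``Classical hardness of learning with errors,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2013.
\bibitem{razborov} A. A. Razborov and S. Rudich, ``Natural proofs,'' \emph{J. Comput. Syst. Sci.}, vol. 55, pp. 24--35, 1997.
\bibitem{kearns} M. Kearns and L. Valiant, ``Cryptographic limitations on learning Boolean formulae and finite automata,'' \emph{J. ACM}, vol. 41, pp. 67--95, 1994.
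\end{thebibliography}

\end{document}
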